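\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\Mc}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ac}{\mathcal A}
\newcommand{\pd}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Euclidean MM methods for geodesically convex problems:\\ sharp rates without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

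\begin{document}
\maketitle

\begin{abstract}
The convex-concave procedure (CCCP) minimizes a geodesically convex function $\phi=f-h$, with $f$ and $h$ Euclidean convex, by solving a sequence of convex problems. Weber and Sra bounded its error after $k$ steps by $O(L/k)$ when $\nabla h$ is $L$-Lipschitz. They conjectured that the dependence on $L$ can be removed, and asked about nondifferentiable objectives. We settle both questions. If $f$ and $h$ are merely $G$-Lipschitz near a bounded sublevel set, the error is $O(G/\log\log k)$. If one of them is also $\rho$-strongly convex, the error is $O((G+G^2/\rho)/k)$. On positive definite matrices the second bound has an affine-invariant form with absolute constants. We also prove matching lower bounds. In particular, the rate $1/\log\log k$ is the true worst case already for smooth functions of $10\times10$ matrices, whereas Euclidean convex objectives always enjoy the rate $1/k$.
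\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\Mc}\ \phi(x)=f(x)-h(x),
\end{equation}
where $\Mc$ is an open convex subset of a Euclidean space that also carries a Hadamard metric. The objective $\phi$ is geodesically convex (\emph{g-convex}), and $f,h:\Mc\to\reals$ are convex in the ordinary sense. None of the three functions has to be differentiable. The leading example of $\Mc$ is the cone $\pd_d$ of positive definite matrices, on which scatter estimation, S-divergence barycenters and Brascamp--Lieb constants all have this difference-of-convex (DC) form.

CCCP \citep{YR} is the majorization-minimization (MM) method that replaces $h$ by its tangent plane and minimizes the result. \citet[Theorem 3.5]{WS22} showed that g-convexity gives it a global rate. If $\nabla h$ is $L$-Lipschitz and the initial sublevel set lies within geodesic distance $R$ of a minimizer $x^*$, their bound reads
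\begin{equation}\label{eq:WS}
\phi(x_k)-\phi(x^*)\le \frac{2L\,\alpha_\Mc^2(R)}{k+2},
\end{equation}
where $\alpha_\Mc$ converts geodesic into Euclidean distances. The algorithm never uses $L$, and they conjectured that the analysis need not use it either. They also left the nondifferentiable case open. We determine the rate of CCCP when no bound on $L$ is available.

\subsection{Main contributions}
Let $G$ be a Lipschitz constant of $f$ and $h$ near the sublevel set. Unlike $L$, it is automatically finite when that set is bounded.
\begin{enumerate}
\item With no smoothness assumption, CCCP has error $O(G/\log\log k)$. If $f$ or $h$ is $\rho$-strongly convex, the error is $O((G+G^2/\rho)/k)$ (Theorem~\ref{thm:main}). Strong convexity holds locally for $f=-\log\det$, and a proximal term enforces it for any decomposition.
\item On $\pd_d$, with $G$ and $\rho$ measured in the Riemannian metric, the error is at most $(12GR+6G^2R^2/\rho)/(k+1)$ (Theorem~\ref{thm:pd}).
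\item The rate $1/\log\log k$ and the term $G^2R^2/(\rho k)$ are both attained, up to constants, by smooth instances (Theorems~\ref{thm:low1} and~\ref{thm:low2}).
\end{enumerate}
So $L$ can always be removed, but the rate $1/k$ does not survive its removal without a further hypothesis.

\subsection{Related work}
\textbf{CCCP and DC programming.}
The closest result is \eqref{eq:WS}, whose proof adapts \citet{Mairal}. It appears again in \citet{WS23} and underlies the guarantees of \citet{CW}. We know of no other general rate for CCCP on \eqref{eq:P}. For arbitrary DC programs, the known rates concern stationarity \citep{YS,AKZ,RPG,GT} or need a Polyak--\L{}ojasiewicz type inequality \citep{AKZ,FFS,Niu}. \citet{FFS} view CCCP as a Bregman proximal point method. For \emph{Euclidean} convex $\phi$, this gives the rate $1/k$ without $L$, by the argument of \citet{CT}. The potential in Lemma~\ref{lem:pot} is a geodesic analogue of the one in that argument. Our choice of subgradients is the one used in Bregman iterations with nonsmooth kernels \citep{Kiwiel,Osher}.

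\textbf{Riemannian optimization.}
\citet{ZS} give rates for Riemannian gradient and subgradient methods on g-convex problems. The DC algorithms of \citet{BFSS} and \citet{Ferreira} treat differences of \emph{g-convex} functions and solve different subproblems.

\textbf{Applications.}
Several instances of \eqref{eq:P} have dedicated analyses that use more structure than we do \citep{GGOW,FM,Wang}. We do not claim to improve those.

\section{Background and Notation}
\subsection{Riemannian manifolds}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\Exp$ for the exponential map, and $d_R$ for the geodesic distance. The metric is smooth, complete and nonpositively curved, so $\Exp_x^{-1}(z)$ is defined and smooth in $(x,z)$. A function is g-convex if it is convex along every geodesic.

On $\pd_d$ the Euclidean norm is the Frobenius norm. The Riemannian norm and its dual are
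\[
\|Z\|_X=\|X^{-1/2}ZX^{-1/2}\|,\qquad \|Y\|_X^*=\|X^{1/2}YX^{1/2}\|.
\]
We use the following standard facts \citep{Bhatia07,SH}. Congruences $X\mapsto AXA^\top$ are isometries, and geodesics have the form $Ae^{tS}A^\top$ with $S$ diagonal. The function $\log\det X$ is affine along geodesics, while $\tr X$, $\tr X^{-1}$ and $\log X_{nn}$ are g-convex. Hence every convex, coordinatewise nondecreasing function of $(\log X_{nn})_n$ is g-convex.

\subsection{Difference of convex functions}
Let $\partial f$ and $\partial h$ be the usual subdifferentials, and put
\[
\partial\phi(x)=\{g:\ \phi(\Exp_xv)\ge\phi(x)+\ip gv\ \text{ for all }v\}.
\]
\begin{lemma}\label{lem:sum}
$\partial f(x)=\partial h(x)+\partial\phi(x)$ for every $x\in\Mc$.
\end{lemma}
\begin{proof}
The function $\phi$ is locally Lipschitz, so its directional derivative $\phi'(x;v)=f'(x;v)-h'(x;v)$ is also its right derivative along $t\mapsto\Exp_x(tv)$. By g-convexity, $g\in\partial\phi(x)$ if and only if $\ip g\cdot\le\phi'(x;\cdot)$. The geodesic midpoint of $x+tv$ and $x+tv'$ is $x+t(v+v')/2+O(t^2)$, so $\phi'(x;\cdot)$ is convex. It is therefore the support function of $\partial\phi(x)$. Support functions add under Minkowski sums.
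\end{proof}

\section{CCCP with global iteration complexity and no smoothness}
Fix a minimizer $x^*$ and a starting point $x_0$.

\begin{ass}\label{ass}
The set $\{\phi\le\phi(x_0)\}$ lies in a compact convex set $\Cc$. The functions $f$ and $h$ are $G$-Lipschitz on an open convex set $\Uc$ with $\Cc\subset\Uc\subset\Mc$.
\end{ass}

The geometry enters through the smooth maps
\[
V(x)=\Exp_x^{-1}(x^*),\qquad W(x)=x+V(x),
\]
and through three constants, which exist by compactness. Let $D>0$ bound both the Euclidean diameter of $\Cc$ and $\|V\|$ on $\Cc$. Let $\kappa$ be a Lipschitz constant of $W$ on $\Cc$. Let $\Lambda\ge1+\kappa$ be such that, for $x\in\Cc$ and $\|v\|\le D/\Lambda$,
\begin{equation}\label{eq:geom}
x+v\in\Uc,\qquad \Exp_xv\in\Uc,\qquad \|\Exp_xv-x-v\|\le\Lambda\|v\|^2/D .
\end{equation}

\begin{rmk}
Assumption~\ref{ass} follows from the sublevel set hypothesis of \eqref{eq:WS} alone. Take for $\Cc$ the convex hull of the closed geodesic ball of radius $R$ about $x^*$, and for $\Uc$ a small neighborhood of $\Cc$. Finite convex functions are Lipschitz there. With this choice, $D$, $\kappa$ and $\Lambda$ depend only on $\Mc$, $x^*$ and $R$.
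\end{rmk}

\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{CCCP for possibly nondifferentiable $f$ and $h$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\Mc$ and any $y_0\in\partial h(x_0)$
\For{$k=0,1,\dots$}
\State $x_{k+1}\in\argmin_{x\in\Mc}Q_k(x)$, where $Q_k(x)=f(x)-h(x_k)-\ip{y_k}{x-x_k}$
\State choose $y_{k+1}\in\partial h(x_{k+1})$ with $y_k-y_{k+1}\in\partial\phi(x_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

We have $Q_k\ge\phi$ and $Q_k(x_k)=\phi(x_k)$. Under Assumption~\ref{ass}, the minimum in line~3 is therefore attained, $\phi(x_k)$ is nonincreasing, and all iterates lie in $\Cc$. Line~3 gives $y_k\in\partial f(x_{k+1})$, so line~4 is feasible by Lemma~\ref{lem:sum}.

If $h$ is differentiable, line~4 says $y_{k+1}=\nabla h(x_{k+1})$, and Algorithm~\ref{alg} is exactly the method of \citet{WS22}. If $\phi$ is differentiable, it says $y_{k+1}=y_k-\nabla\phi(x_{k+1})$. Some rule is needed at kinks of $h$: for $\phi=(x-1)^2/2$ and $h=2|x|$ on $\reals$, the choice $y_k\equiv0$ never leaves $x_0=0$.

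\subsection{Convergence analysis}
Write $\Delta_k=\phi(x_k)-\phi(x^*)$ and $\delta_k=\Delta_{k-1}-\Delta_k$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every run of Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(i)] For all integers $N\ge1$ and $k\ge(16\Lambda)^{5^{N+1}}$, we have $\Delta_k\le3GD/N$. In particular, for all $k$ beyond a threshold that depends only on $\Lambda$,
\[
\Delta_k\le\frac{5GD}{\log\log k}.
\]
\item[(ii)] If $f$ and $h$ are strongly convex on $\Cc$ with moduli $\rho_f,\rho_h\ge0$, and $\rho=\rho_f+\rho_h>0$, then
\[
\Delta_k\le\frac{10\,GD+2G^2\kappa^2/\rho}{k+1}\qquad\text{for all }k\ge1 .
\]
\end{enumerate}
\end{theorem}

On $\pd_d$, Euclidean constants such as $D$ can be exponential in $R$. The next version avoids them.

\begin{theorem}\label{thm:pd}
Let $\Mc=\pd_d$, and let $f+\rho\log\det$ be convex for some $\rho>0$. Consider a run of Algorithm~\ref{alg} that stays in the geodesic ball of radius $R$ about $x^*$, as it does if this ball contains $\{\phi\le\phi(x_0)\}$. Suppose that $\|Y\|_X^*\le G$ for all $X$ in the ball and all $Y\in\partial f(X)\cup\partial h(X)$. Then
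\[
\Delta_k\le\frac{12\,GR+6\,G^2R^2/\rho}{k+1}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

Without smoothness, a single step may make no progress at all, so the proofs treat many steps together. We begin with the two $1/k$ bounds, which rest on two lemmas.

\begin{lemma}\label{lem:pot}
Let $E_k=h(x_k)+\ip{y_k}{V(x_k)}$. For $k\ge1$,
\begin{align}
\Delta_k&\le E_k-E_{k-1}-\ip{y_{k-1}}{W(x_k)-W(x_{k-1})},\label{eq:pot}\\
\delta_k&=\big[f(x_{k-1})-f(x_k)-\ip{y_{k-1}}{x_{k-1}-x_k}\big]+\big[h(x_k)-h(x_{k-1})-\ip{y_{k-1}}{x_k-x_{k-1}}\big].\label{eq:dec}
\end{align}
\end{lemma}
\begin{proof}
Since $y_{k-1}-y_k\in\partial\phi(x_k)$, we have $\Delta_k\le\ip{y_k-y_{k-1}}{V(x_k)}$. Convexity of $h$ gives
\begin{align*}
E_k-E_{k-1}&\ge\ip{y_{k-1}}{x_k-x_{k-1}}+\ip{y_k}{V(x_k)}-\ip{y_{k-1}}{V(x_{k-1})}\\
&=\ip{y_k-y_{k-1}}{V(x_k)}+\ip{y_{k-1}}{W(x_k)-W(x_{k-1})}.
\end{align*}
This proves \eqref{eq:pot}. In \eqref{eq:dec} the inner products cancel.
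\end{proof}

For the Euclidean metric $W$ is constant, so \eqref{eq:pot} telescopes and gives $\Delta_k\le3GD/k$. In general, we pay for the last term of \eqref{eq:pot} with the decrease $\delta_k$.

\begin{lemma}\label{lem:seq}
Let $a,b\ge0$. Suppose that $E_j-E_i\le\Omega$ for all $i,j$, and that $\Delta_j\le E_j-E_{j-1}+a\delta_j+b\sqrt{\delta_j}$ for all $j\ge1$. Then $(k+1)\Delta_k\le2\Omega+2(1+a)\Delta_0+b^2$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Add $\delta_j$ to both sides, multiply by $j$, and sum over $j\le k$. We have $\sum_j j(E_j-E_{j-1})=\sum_{i<k}(E_k-E_i)\le k\Omega$ and $\sum_j j\delta_j\le k\Delta_0$. Since $jb\sqrt{\delta_j}\le(j^2\delta_j+b^2)/2$,
\[
\frac{k(k+1)}2\Delta_k+\sum_{j=1}^k\frac{j(j+1)}2\delta_j=\sum_{j=1}^kj\Delta_{j-1}\le k\Omega+k(1+a)\Delta_0+\frac{kb^2}2+\sum_{j=1}^k\frac{j^2}2\delta_j .
\]
The last sum is at most the sum on the far left.
\end{proof}

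\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $y_{k-1}\in\partial f(x_k)\cap\partial h(x_{k-1})$, identity \eqref{eq:dec} gives $\delta_k\ge\frac\rho2\|x_k-x_{k-1}\|^2$. The last term of \eqref{eq:pot} is thus at most $G\kappa\sqrt{2\delta_k/\rho}$. Apply Lemma~\ref{lem:seq} with $\Omega=3GD$, $a=0$ and $b^2=2G^2\kappa^2/\rho$, and use $\Delta_0\le2GD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
After a congruence we may assume $x^*=I$, so that $W(X)=X-X\log X$. In an eigenbasis of $X$, the derivative of $W$ multiplies each entry by a divided difference of $t-t\log t$ between two eigenvalues of $X$ \citep[Theorem V.3.3]{Bhatia97}. This scalar function has derivative $-\log t$, so on the ball the multipliers have modulus at most $R$. In the same basis, $\|\cdot\|_X^2$ is a weighted sum of squared entries. Hence $\|W'(X)[Z]\|_X\le R\|Z\|_X$.

Let $\gamma(t)=Ae^{tS}A^\top$ be the geodesic from $x_{k-1}$ to $x_k$, and let $\ell$ be its length. It stays in the ball. The function
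\[
(\|y_{k-1}\|^*_{\gamma(t)})^2=\sum\nolimits_{i,j}(A^\top y_{k-1}A)_{ij}^2\,e^{t(S_{ii}+S_{jj})}
\]
is convex in $t$. It is at most $G^2$ at both ends, because $y_{k-1}\in\partial h(x_{k-1})\cap\partial f(x_k)$. Integrating along $\gamma$, we find that the last term of \eqref{eq:pot} is at most $GR\ell$.

Let $e^{u_i}$ be the eigenvalues of $x_k^{-1}x_{k-1}$, so that $\sum u_i^2=\ell^2$. By \eqref{eq:dec}, convexity of $f+\rho\log\det$, and the inequality $e^u-1-u\ge u^2/(2+|u|)$,
\[
\delta_k\ge\rho\sum\nolimits_i(e^{u_i}-1-u_i)\ge\frac{\rho\,\ell^2}{2+\ell}.
\]
Thus $\ell\le\delta_k/\rho+\sqrt{2\delta_k/\rho}$. Finally, $|E_k-h(I)|\le2GR$ and $\Delta_0\le2GR$. Apply Lemma~\ref{lem:seq} with $\Omega=4GR$, $a=GR/\rho$ and $b^2=2G^2R^2/\rho$.
\end{proof}

Without strong convexity, the iterates can take long steps while $\phi$ barely changes. We show that this cannot go on for $N$ steps unless the error is $O(1/N)$.

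\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Rescale the norm and the functions so that $G=D=1$. Put
\[
s_j=(16\Lambda)^{-5^j},\qquad \eta=s_N^2 .
\]
We have $k\ge s_N^{-5}\ge4N/\eta$ and $\Delta_0\le2$. So among the first $k$ steps there are $N$ consecutive ones that decrease $\phi$ by at most $\eta$ in total. Relabel their iterates $x_0,\dots,x_N$ and put $\Delta=\phi(x_0)-\phi(x^*)$. It suffices to prove $N\Delta\le3$.

Let $B_j(z)=h(z)-h(x_j)-\ip{y_j}{z-x_j}\ge0$. Both $B_j$ and $Q_j=\phi+B_j$ are convex, and $\phi(x_0)-\eta\le\phi(x_{j+1})\le Q_j(x_{j+1})\le\phi(x_0)$. With $g=y_j-y_{j+1}\in\partial\phi(x_{j+1})$,
\begin{equation}\label{eq:three}
B_{j+1}(z)=B_j(z)-B_j(x_{j+1})+\ip g{z-x_{j+1}}.
\end{equation}
Since $\phi$ is $2$-Lipschitz on $\Uc$, \eqref{eq:geom} gives, for $\|z-x_{j+1}\|\le1/\Lambda$,
\begin{equation}\label{eq:weak}
\ip g{z-x_{j+1}}\le\phi(z)-\phi(x_{j+1})+2\Lambda\|z-x_{j+1}\|^2.
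\end{equation}

\emph{Step 1: the surrogates stay nearly tight at past iterates.}
For $i\le j<N$, take $z=x_{j+1}+s_N(x_i-x_{j+1})$. By convexity of $Q_j$, we have $\phi(z)\le Q_j(z)\le\phi(x_0)+s_NB_j(x_i)$. Now \eqref{eq:weak} gives $\ip g{x_i-x_{j+1}}\le B_j(x_i)+3\Lambda s_N$, and \eqref{eq:three} gives $B_{j+1}(x_i)\le2B_j(x_i)+3\Lambda s_N$. Since $B_i(x_i)=0$,
\[
B_j(x_i)\le\varepsilon:=3\Lambda2^Ns_N\qquad(i\le j\le N).
\]
Consequently $\phi\le Q_j\le\phi(x_0)+\varepsilon$ on $P_j=\operatorname{conv}\{x_0,\dots,x_j\}$. Note that $\eta\le\varepsilon\le\Lambda s_{N-1}^3$.

\emph{Step 2: a nonnegative difference quotient drops by about $\Delta$ per step.}
Let $w=V(x_0)$. We construct points $p_j\in P_j$, and set $z_j=p_j+s_jw$ and $A_j=B_j(z_j)/s_j\ge0$. Start with $p_0=x_0$, so that $A_0\le2$.

Given $p_j$ with $j<N$, write $s=s_j$ and move towards $x_0$:
\[
z'=x_0+s(z_j-x_0)=p'+s^2w,\qquad p'=x_0+s(p_j-x_0)\in P_j .
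\]
Convexity gives $B_j(z')\le\varepsilon+s^2A_j$. Since $\|V(p')-w\|\le\Lambda s$, \eqref{eq:geom} puts $z'$ within $2\Lambda s^3$ of $\Exp_{p'}(s^2V(p'))$. By g-convexity along the geodesic from $p'$ to $x^*$,
\[
\phi(z')\le(1-s^2)\phi(p')+s^2\phi(x^*)+4\Lambda s^3\le\phi(x_0)+\varepsilon-s^2\Delta+4\Lambda s^3.
\]
Adding these bounds, and using $2\varepsilon+\eta\le3\Lambda s^3$, we obtain
\[
Q_j(z')-Q_j(x_{j+1})\le s^2(A_j-\Delta)+7\Lambda s^3.
\]
Next move towards $x_{j+1}$, by setting $z_{j+1}=x_{j+1}+s^3(z'-x_{j+1})$. This point has the required form, because $s_{j+1}=s^5$. Also $\|z_{j+1}-x_{j+1}\|\le2s^3$. By \eqref{eq:three}, \eqref{eq:weak} and convexity of $Q_j$,
\[
s^5A_{j+1}\le Q_j(z_{j+1})-Q_j(x_{j+1})+8\Lambda s^6\le s^5(A_j-\Delta)+15\Lambda s^6 .
\]
Therefore $0\le A_N\le2-N\Delta+15\Lambda\sum_js_j\le3-N\Delta$. The second claim in (i) follows because $3\log5<5$.
\end{proof}

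\subsection{Lower bounds}
The doubly logarithmic rate cannot be improved, even on one fixed manifold.

\begin{theorem}\label{thm:low1}
There are sets $\Cc\subset\Uc\subset\pd_{10}$ and a constant $c>0$ with the following property. For every sufficiently large $K$, some instance of \eqref{eq:P} with $f,h\in C^\infty$ satisfies Assumption~\ref{ass} with these sets and $G=1$, has unique CCCP iterates, and has
\[
\Delta_K\ge\frac{c}{\log\log K}.
\]
\end{theorem}

The instance depends on $K$, but $D$, $\kappa$ and $\Lambda$ can be chosen independently of $K$. The iterates circle a triangle on which the objective is almost constant and far from optimal. The three gradients nearly sum to zero, so the $y_k$ stay bounded.

\begin{theorem}\label{thm:low2}
There is an absolute constant $c>0$ with the following property. Let $0<R\le1$, $0<\rho\le cG$ and $K\ge G^2/\rho^2$. Then, for some $d$, an instance on $\pd_d$ with $f,h\in C^\infty$ satisfies the hypotheses of Theorem~\ref{thm:pd}, has unique CCCP iterates, and has
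\[
\Delta_K\ge c\,\frac{G^2R^2}{\rho K}.
\]
\end{theorem}

In this range, Theorem~\ref{thm:pd} is thus sharp up to an absolute constant whenever $\rho\le GR$. Both lower bounds are proved in the appendix.

\section{Applications}
\subsection{Log-determinant objectives}
Let $A_i\in\reals^{d\times d_i}$ have full column rank, and let $B_i\succeq0$ and $w_i>0$. The g-convex function
\[
\phi(X)=-\log\det X+\sum\nolimits_iw_i\log\det(B_i+A_i^\top XA_i)
\]
covers Brascamp--Lieb constants, Tyler's estimator (in the inverse scatter matrix), S-divergence barycenters and matrix square roots. Suppose it has a minimizer $X^*$, and that $e^{-t}X^*\preceq X_0\preceq e^tX^*$. With $f=-\log\det$, the CCCP map is
\[
\mathcal T(X)=\Big[\sum\nolimits_iw_iA_i(B_i+A_i^\top XA_i)^{-1}A_i^\top\Big]^{-1}.
\]
It is order preserving, fixes $X^*$, and satisfies $\mathcal T(cX)\preceq c\mathcal T(X)$ for $c\ge1$. So it preserves the order interval above, as in \citet{SH}, and we may take $R=t\sqrt d$.

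The matrix $X^{1/2}A_i(B_i+A_i^\top XA_i)^{-1}A_i^\top X^{1/2}$ has rank $d_i$ and eigenvalues in $[0,1]$. Hence Theorem~\ref{thm:pd} applies with $\rho=1$ and $G=\max\{\sqrt d,\sum_iw_i\sqrt{d_i}\}$. The bound is polynomial in $t$ and does not otherwise depend on the entries of the $A_i$ and $B_i$. It also covers scale-invariant objectives, whose sublevel sets are unbounded.

\subsection{Proximal CCCP}
Given any decomposition that satisfies Assumption~\ref{ass}, add $\frac G{2D}\|x-x_0\|^2$ to both $f$ and $h$. This adds $\frac G{2D}\|x-x_k\|^2$ to each subproblem, as in \citet{SSC}. The new components have $\rho=2G/D$, and their subgradients on $\Cc$ have norm at most $2G$. The proof of Theorem~\ref{thm:main}(ii) uses nothing more, so
\[
\Delta_k\le\frac{(20+4\kappa^2)\,GD}{k+1}.
\]
In view of Theorem~\ref{thm:low1}, a proximal term improves the worst case from order $1/\log\log k$ to $O(1/k)$.

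\section{Conclusion}
CCCP has a global rate on g-convex DC problems without any smoothness. In terms of the Lipschitz constants of the components alone, the worst-case rate is $\Theta(1/\log\log k)$. Strong convexity of either component restores $O(1/k)$.

Our analysis assumes exact subproblem solutions and an open convex domain, so it does not cover curved embedded submanifolds. We also leave open the optimal dependence on large $R$ in Theorem~\ref{thm:pd}, and the smallest dimension in which Theorem~\ref{thm:low1} holds.

\appendix
\section{Proof Details}
Below, $c$ and $C$ are positive absolute constants that may change from line to line. Hessians are Euclidean and are written as quadratic forms in differentials. We write $t_\pm=\max\{\pm t,0\}$ and
\[
H(X)=\sum\nolimits_n\log X_{nn}-\log\det X.
\]
By Hadamard's inequality $H\ge0$, and both $H$ and $\nabla H$ vanish on diagonal matrices.

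\subsection{Reduction to nonsmooth instances}\label{app:smooth}
Each construction gives a convex $h$, a strictly convex $f$, and points $X_0,\dots,X_K$, such that $\phi=f-h$ is g-convex with compact sublevel sets and
\begin{equation}\label{eq:run}
h\text{ is differentiable at every }X_j,\qquad \nabla h(X_{j-1})\in\partial f(X_j)\quad(1\le j\le K).
\end{equation}
The $X_j$ are then the unique CCCP iterates.

To obtain smooth instances, replace each function $F$ by $F^\epsilon(X)=\int F(AXA^\top)\varrho_\epsilon(A)\,\dd A$. Here $\varrho_\epsilon$ is a smooth probability density on $GL_d$ whose support shrinks to $I$. Congruences are linear, isometric and act transitively. So $F^\epsilon$ is smooth, tends to $F$ locally uniformly, and inherits convexity, strict convexity and g-convexity. The function $\log\det$ changes only by a constant. Lipschitz bounds on an open set pass to its compact subsets, up to a factor $1+o(1)$.

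If finite convex functions $h^\epsilon$ converge pointwise to $h$ on an open convex set, $X^\epsilon\to X$, and $h$ is differentiable at $X$, then subgradients of $h^\epsilon$ at $X^\epsilon$ converge to $\nabla h(X)$ \citep[Theorem 24.5]{Rock}. By induction on $j$, the smoothed surrogates converge locally uniformly to the original ones. These are convex with unique minimizers, so the first $K$ iterates converge too. Hence $\liminf_\epsilon\Delta_K^\epsilon\ge\Delta_K$.

Finally, fix $\delta>0$. The initial sublevel set of $\phi^\epsilon$ is connected, and for small $\epsilon$ it misses the compact set $\{\phi=\phi(X_0)+\delta\}$. It therefore lies in $\{\phi<\phi(X_0)+\delta\}$.

\subsection{Proof of Theorem~\ref{thm:low1}}
We first work in the positive orthant of $\reals^9$, with coordinates $x_{ij}$ for $i,j\in\{1,2,3\}$.

\paragraph{Step 1: a triangle and three gradients.}
For $a\in\reals^3$ with $\sum_ja_j=1$, let $z(a)_{ij}=i+a_j$. These points form a plane $\Ac$. Let $T\subset\Ac$ be the triangle with vertices $z_k=z(e_k)$, $k=1,2,3$. Define $\omega_1,\omega_2,\omega_3$ by
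\[
\chi(t):=\frac{t-1/400}{(t+1)(t+2)(t+3)}=\sum_{i=1}^3\frac{\omega_i}{t+i}.
\]
Since $\chi(t)=O(t^{-2})$ at infinity, $\sum_i\omega_i=0$. Put $(g_k)_{ij}=2\omega_i$ if $j=k$, and $(g_k)_{ij}=-\omega_i$ otherwise. Then $g_1+g_2+g_3=0$, and each $g_k$ is orthogonal to the plane $\Ac$. The function
\[
L_k(x)=\sum\nolimits_{i,j}(g_k)_{ij}(z_k)_{ij}\log\big(x_{ij}/(z_k)_{ij}\big)
\]
is affine in $\log x$ and has gradient $g_k$ at $z_k$. With $u=1-a_k=\sum_{j\ne k}a_j$, differentiation shows that
\[
L_k(z(a))=\sum_{j\ne k}\int_0^{a_j}t\chi(t)\,\dd t-2\int_0^ut\chi(1-t)\,\dd t .
\]
Since $\chi(0)<0<\chi(1)$, the restriction $L_k|_\Ac$ has a negative definite Hessian at $z_k$.

On $[0,1]$ we have $\max\{6,23t\}\le(t+1)(t+2)(t+3)\le6+18t$. So $\frac t{6+18t}-\frac1{2400}\le\chi(t)\le\frac1{23}$, and the lower bound is increasing. For $0<u\le1$ this gives
\[
\frac1{u^2}\int_0^ut\chi(1-t)\,\dd t=\int_0^1t\chi(1-ut)\,\dd t\ge\int_0^1\frac{t(1-t)}{6+18(1-t)}\,\dd t-\frac1{4800}\ge\frac1{90}-\frac1{4800}.
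\]
The last step is Jensen's inequality for the density $6t(1-t)$. Hence
\begin{equation}\label{eq:neg}
L_k\le u^2\big(\tfrac1{46}-\tfrac1{45}+\tfrac1{2400}\big)<0\qquad\text{on }T\setminus\{z_k\}.
\end{equation}

\paragraph{Step 2: an objective that is constant on the triangle.}
Write each $x\in\reals^9$ as $z(a)+b$ with $b$ orthogonal to $\Ac$, and let $p=1-\|a\|^2$. This function is concave and at most $2/3$. It vanishes at the vertices and is positive elsewhere on $T$.

Fix $k$. The map $\xi(x)=(\log x_{1j})_{j\ne k}$ is a chart of $\Ac$ near $T$, with $\xi(z_k)=0$. For $\sigma\in[3,4]$, regard $(-L_k-p_+^\sigma)|_\Ac$ as a function $\vartheta^0_\sigma$ of $\xi$. At $0$ it vanishes, together with its gradient. Its Hessian is positive definite there and Lipschitz nearby, uniformly in $\sigma$. So all $\vartheta^0_\sigma$ are convex on a disc $\|\xi\|\le r_1<\log2$.

For a small $r_2<r_1$, let $\vartheta_\sigma$ be the supremum of the tangent planes of $\vartheta_\sigma^0$ at the points $\|\xi\|\le r_2$. Put $\ell_{k,\sigma}=L_k+\vartheta_\sigma\circ\xi$. The following hold uniformly in $\sigma$.
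\begin{enumerate}
\item[(a)] $\ell_{k,\sigma}$ is a supremum of affine functions of $\log x$ with bounded slopes.
\item[(b)] Near $z_k$, it has a bounded Lipschitz Hessian and equals $-p_+^\sigma$ on $\Ac$. Its gradient at $z_k$ is $g_k$.
\item[(c)] $\sup_\sigma\ell_{k,\sigma}<0$ on $T\setminus\{z_k\}$.
\end{enumerate}
Only (c) needs an argument. Where $\|\xi\|\le r_1$, convexity gives $\vartheta_\sigma\le\vartheta_\sigma^0$, so $\ell_{k,\sigma}\le-p^4$. On the rest of $T$, \eqref{eq:neg} gives $L_k\le-c$, while $\vartheta_\sigma\le Cr_2$. So (c) holds once $r_2$ is small.

Let $w(x)=x_{11}+x_{12}+x_{13}-4$, which vanishes on $\Ac$, and define
\[
\phi_1=\int_3^4\max\{w,\ell_{1,\sigma},\ell_{2,\sigma},\ell_{3,\sigma}\}\,\dd\sigma .
\]
This function is convex in $\log x$ and vanishes on $T$. Multiply the barycenter of $T$ by a number slightly less than $1$, and call the result $\bar x$. By (a) and (c), $\phi_1(\bar x)<0$.

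\paragraph{Step 3: making $\phi_1$ convex near the triangle.}
Let $0<\eta<10^{-2}$ and $M=2+2\log\log(1/\eta)$. All constants below are independent of $\eta$. On the bounded convex neighborhood $\{\|b\|^2+p_-^4<10^{-4}\}$ of $T$, put
\[
q=\sqrt{\eta^2+\|b\|^2+p_-^4},\qquad s=p+2\sqrt q,\qquad\lambda=\log(1/q),
\]
\[
h_\eta=J(s,q):=Mq-q\log\log(s/q)-q\log\log(1/q).
\]
Here $\eta\le q<1/36$ and $\sqrt q\le s\le1$, so $1<\lambda/2\le\log(s/q)\le\lambda$. It follows that
\[
-\sqrt q\le J_s\le-\frac q{\lambda s},\qquad 2\le J_q\le M+2 .
\]
The last two terms of $J$ are perspectives of $-\log\log r$, whose second derivative is at least $1/(r^2\log r)$. Therefore
\[
\nabla^2J\succeq\frac q\lambda\,\Theta,\qquad\Theta:=\Big(\frac{\dd s}s-\frac{\dd q}q\Big)^2+\Big(\frac{\dd q}q\Big)^2.
\]
The function $q$ is convex and $C^2$, and $q\nabla^2q+\dd q^2\succeq\|\dd b\|^2$. Also $\nabla^2s\preceq-2\|\dd a\|^2+q^{-1/2}\nabla^2q$. The chain rule gives
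\[
\nabla^2h_\eta\succeq\frac q\lambda\Theta+\frac{2q}{\lambda s}\|\dd a\|^2+\nabla^2q.
\]
The identity $\frac{\dd p}s=(\frac{\dd s}s-\frac{\dd q}q)+(1-\frac{\sqrt q}s)\frac{\dd q}q$ shows that $\Theta\ge\dd p^2/(2s^2)$. Average this with $\Theta\ge\dd q^2/q^2$, and use $\nabla^2q\succeq\nabla^2q/(2\lambda)$. The result is
\begin{equation}\label{eq:hess}
\nabla^2h_\eta\succeq\frac q{4\lambda s^2}\,\dd p^2+\frac{2q}{\lambda s}\|\dd a\|^2+\frac{\|\dd b\|^2}{2\lambda q}.
\end{equation}
Since $\nabla p$ and $\nabla q$ are bounded, $h_\eta$ is $CM$-Lipschitz. At the vertices $q=\eta$ and $\nabla q=0$, so $\|\nabla h_\eta(z_k)\|\le C\sqrt\eta$. Extend $h_\eta$ to $\reals^9$ as the supremum of its tangent planes.

\emph{Claim. There are constants $C_1,\varepsilon>0$ such that $C_1h_\eta+\phi_1$ is convex on $\{\dist(\cdot,T)<\varepsilon\}$.}

By (a) and (c), $\phi_1=w$ is affine near every point of $T$ other than a vertex. So it suffices to treat a fixed small neighborhood of $z_k$, in which only $w$ and $\ell_{k,\sigma}$ can attain the maximum. Fix $x$ there, and let $\Sigma=\{\sigma:\ell_{k,\sigma}(x)\ge w(x)\}$. The $C^2$ function
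\[
\psi=\int_\Sigma\ell_{k,\sigma}\,\dd\sigma+(1-|\Sigma|)\,w
\]
touches $\phi_1$ from below at $x$. A continuous function is convex if it is touched from below at each point by a $C^2$ function whose Hessian at that point is positive semidefinite. So we need only show $\nabla^2(C_1h_\eta+\psi)(x)\succeq0$. This is clear if $\Sigma$ is empty, so assume it is not.

By (b), the concavity of $p$, and $\|b\|\le q$,
\[
\nabla^2\ell_{k,\sigma}\succeq-12p_+^{\sigma-2}\,\dd p^2-C\big(q\|\dd a\|^2+\|\dd a\|\|\dd b\|+\|\dd b\|^2\big).
\]
The bracket is at most $C(\lambda q\|\dd a\|^2+\|\dd b\|^2/(\lambda q))$. By (b) again, $p_+^\sigma\le C\|b\|\le Cq$ for $\sigma\in\Sigma$. In particular $p_+^4\le Cq$, and so $s\le Cq^{1/4}\le C/\lambda^2$. Thus a constant multiple of the last two terms of \eqref{eq:hess} dominates the bracket.

The $\dd p^2$ term matters only if $p>0$. In that case $p\le2/3$ and $p^4\le Cq$ give $\log(1/p)\ge c\lambda$. With $\sigma_0=\inf\Sigma$,
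\[
\int_\Sigma p^{\sigma-2}\,\dd\sigma\le\frac{p^{\sigma_0-2}}{\log(1/p)}\le\frac C\lambda\min\Big\{1,\frac q{p^2}\Big\}\le\frac{Cq}{\lambda s^2}.
\]
A constant multiple of the first term of \eqref{eq:hess} dominates this contribution. The claim follows.

\paragraph{Step 4: passing to $\pd_{10}$.}
For $X\in\pd_{10}$, let $x$ consist of its first nine diagonal entries. Define
\[
\phi_2(X)=\max\big\{\phi_1(x)+C_2H(X),\ \tr(2X+X^{-1})-C_3\big\}.
\]
By (a), for large $C_2$ the function $\phi_1+C_2\sum_n\log X_{nn}$ is convex and nondecreasing in $(\log X_{nn})_n$. So $\phi_2$ is g-convex. Choose $C_3$ so that the second entry of the maximum is negative at $\diag(x,t)$ for all $x\in T\cup\{\bar x\}$ and $t\in[1,2]$. The sublevel sets of $\phi_2$ are compact.

The first entry is at most $\tr X+C(1+\|\log X\|)$, so the second is strictly larger outside a compact set. Let $\Uc_0$ be an open convex neighborhood of that set, with compact closure in $\pd_{10}$. Two further convex functions will make the first entry convex on $\Uc_0$.

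First, by (a), $\phi_1+C\|x\|^2$ is convex on $\Uc_0$. For small $\varepsilon'>0$, the convex function
\[
F_1=\big(\dist(x,T)+\varepsilon'\|x\|^2-\varepsilon/2\big)_+
\]
vanishes for $x$ near $T$. It is locally $2\varepsilon'$-strongly convex in $x$ wherever $\dist(x,T)>\varepsilon/2$. Together with the claim, this shows that $C_1h_\eta+C_4F_1+\phi_1$ is convex on $\Uc_0$ for large $C_4$.

Second, let $v$ and $Z$ be the diagonal and off-diagonal parts of $X$. Since $H$ and $\nabla H$ vanish at $Z=0$, we have $\nabla^2H\succeq-C(\|\dd Z\|^2+\|Z\|^2\|\dd v\|^2)$ on $\Uc_0$. Let $F_2=\|Z\|^2/\beta$, where $\beta=C-\|v\|^2\ge1$ on $\Uc_0$. Then
\[
\nabla^2F_2=\frac2\beta\Big\|\dd Z-\frac{\dd\beta}\beta Z\Big\|^2+\frac{2\|Z\|^2}{\beta^2}\|\dd v\|^2\succeq c\big(\|\dd Z\|^2+\|Z\|^2\|\dd v\|^2\big).
\]
So $C_4F_2+C_2H$ is convex on $\Uc_0$ for large $C_4$. Extend $F_2$ beyond $\Uc_0$ by its tangent planes.

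Put $h_0=C_1h_\eta+C_4(F_1+F_2)$. Then $h_0$ is convex. The sum $h_0+\phi_2$ is locally convex, and hence convex, on all of $\pd_{10}$. Moreover, $h_0$ is $O(M)$-Lipschitz on each fixed compact set. At $\diag(z_k,t)$ with $t\in[1,2]$, it is differentiable with gradient $O(\sqrt\eta)$.

\paragraph{Step 5: steering the iterates.}
Take $\eta=K^{-6}$, and extend the indices of $z_k$ and $g_k$ with period $3$. For $0\le j\le K$, let
\[
t_j=2-j/K,\qquad X_j=\diag(z_j,t_j),\qquad y_j=\diag\Big(-\sum\nolimits_{i=1}^jg_i,\ t_j\Big).
\]
The $y_j$ are bounded, because $g_1+g_2+g_3=0$. Define $\phi=\phi_2+X_{10,10}/K$,
\[
h(X)=h_0(X)+\max_{0\le j\le K}\Big\{\tfrac12t_j^2+\ip{y_j-\nabla h_0(X_j)}{X-X_j}+K^{-3}\|X-X_j\|^2\Big\},
\]
and $f=h+\phi$. Then $\phi$ is g-convex, and $f$ and $h$ are strictly convex.

Each $g_k$ is orthogonal to $\Ac$, so at $X_i$ the $j$th entry of the maximum equals $\frac12t_i^2-\frac12(t_i-t_j)^2+O(K^{-3})$. For large $K$, only $j=i$ attains the maximum. Hence $\nabla h(X_i)=y_i$.

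The function $\int_3^4\ell_{j,\sigma}\,\dd\sigma+X_{10,10}/K$, with the index $j$ read modulo $3$, touches $\phi$ from below at $X_j$. Its gradient there is $\diag(g_j,1/K)=y_{j-1}-y_j$. So $y_{j-1}\in\partial f(X_j)$, which proves \eqref{eq:run}.

For large $K$ we have $\phi(X_K)>0$ and $\phi(\diag(\bar x,1))\le-c$, so $\Delta_K\ge c$. Also $\phi(X_0)=2/K$ and $\phi\ge\phi_2$. Let $\Cc$ be the convex hull of $\{\phi_2\le1\}$, and let $\Uc$ be an open convex neighborhood of $\Cc$ with compact closure in $\pd_{10}$. Neither set depends on $K$. On a neighborhood of that closure, $f$ and $h$ are $C\log\log K$-Lipschitz. Smooth as in Appendix~\ref{app:smooth}, and divide $f$ and $h$ by $2C\log\log K$. This division does not change the iterates. \qed

\subsection{Proof of Theorem~\ref{thm:low2}}
We first build an instance whose subgradients are bounded by an absolute constant. Let $c_0$ and $c_1$ be small constants, and suppose $\rho\le c_1$ and $K\ge\rho^{-2}$. Put
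\[
r=c_0R,\qquad\tau=\frac{c_1}{\rho K}\le c_1\rho .
\]

\paragraph{The iterates.}
Let $\alpha(t)=(1-t^2/4)_+^2$. Let $\beta$ equal $1$ on $[-3,3]$, $-6/m$ on $(3,3+m]$, and $0$ elsewhere, where $m$ is a large constant. Thus $\int\beta=0$. We use diagonal matrices made of $2\times2$ blocks, indexed by the integers $-2\le n\le\lceil K\tau\rceil+2$. For $-1\le i\le K$, the $n$th blocks of $X_i$ and $b_i$ are
\[
\diag\big(1+r\alpha(i\tau-n),\,1-r\alpha(i\tau-n)\big)\qquad\text{and}\qquad\Big(\int_{i\tau-n}^\infty\beta\Big)I_2 .
\]
Both $X_i-I$ and $b_i$ have a bounded number of nonzero blocks, and $\ip{b_i}{X_j-I}=0$. Put
\[
y_i=b_i+3\rho(I-X_i^{-1}),\qquad v_i=X_i^{-1}-X_{i-1}^{-1},\qquad g_i=y_{i-1}-y_i=b_{i-1}-b_i+3\rho v_i .
\]
Then $\|g_i\|\le C\tau$.

Fix $0\le i,j\le K$. Let $\theta=\min\{1,\tau|i-j|\}$ and $V_{ij}=X_i\log(X_i^{-1}X_j)$. The trace of the $n$th block of $-V_{ij}$ is twice a binary Kullback--Leibler divergence. For $r\le1/2$ it lies between $cr^2u_n^2$ and $Cr^2u_n^2$, where $u_n=\alpha(i\tau-n)-\alpha(j\tau-n)$.

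We have $\sum_nu_n^2\le C\theta^2$. Choose $n$ with $i\tau-n\in[\frac12,\frac32]$ if $j\ge i$, and with $i\tau-n\in[-\frac32,-\frac12]$ otherwise. For this $n$ we have $u_n^2\ge c\theta^2$, and the $n$th block of $b_{i-1}-b_i$ is $\tau I_2$. Every block of $b_{i-1}-b_i$ is at least $-(6\tau/m)I_2$. Fixing $m$ large, we get a constant $c_2>0$ with
\begin{equation}\label{eq:slack}
\ip{b_{i-1}-b_i}{V_{ij}}\le-c_2\tau r^2\theta^2 .
\end{equation}
In particular, $X_0,\dots,X_K$ are distinct. The same argument gives \eqref{eq:slack} with $I$ in place of $X_j$ and with $\theta=1$.

\paragraph{The function values.}
Let $\nu_0=c_2\tau r^2/2$ and $\nu_i=\nu_{i-1}+3\rho\ip{v_i}{X_i-X_{i-1}}$. Each increment lies in $[-C\rho r^2\tau^2,0]$, and $\rho K\tau=c_1$. So $\nu_0/2\le\nu_i\le\nu_0$ if $c_1$ is small.

Let $l$ range over $\min\{i,j\}<l\le\max\{i,j\}$. Since $\alpha'$ is Lipschitz, $\|v_l-v_i\|\le Cr\tau\theta$. Also $\|v_i\|$ and $\|X_l-X_{l-1}\|$ are at most $Cr\tau$, and $\|X_j-X_i-V_{ij}\|\le Cr^2\theta^2$. Using $\tau|i-j|\le(1+K\tau)\theta$, we obtain
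\begin{align*}
\big|\nu_j-\nu_i-3\rho\ip{v_i}{V_{ij}}\big|
&\le3\rho\sum\nolimits_l|\ip{v_l-v_i}{X_l-X_{l-1}}|+3\rho|\ip{v_i}{X_j-X_i-V_{ij}}|\\
&\le C\rho(1+K\tau)\tau r^2\theta^2\le Cc_1\tau r^2\theta^2 .
\end{align*}
Define
\[
\ell_i(X)=\nu_i+\sum\nolimits_{e}(g_iX_i)_{ee}\log\big(X_{ee}/(X_i)_{ee}\big),
\]
where $e$ runs over all diagonal positions. Then $\ell_i(X_j)=\nu_i+\ip{g_i}{V_{ij}}$. For small $c_1$, \eqref{eq:slack} and the last estimate give $\ell_i(X_j)\le\nu_j$. Similarly, $\ell_i(I)\le\nu_0-c_2\tau r^2+C\rho\tau r^2\le0$. The coefficients of the logarithms in $\ell_i$ have modulus at most $C\tau\le\rho$.

\paragraph{The instance.}
Let $\Pi_i$ be the tangent plane of $\tr X-\log\det X$ at $X_i$. Define
\begin{align*}
\phi&=\rho H+\max\big\{0,\ \ell_0,\dots,\ell_K,\ \tau\big(\tr(X+X^{-1}-2I)-C_1r^2\big)\big\},\\
h&=2\rho\sum\nolimits_e(X_{ee}-\log X_{ee})+\max_{0\le i\le K}\big\{\ip{b_i}{X-I}+\rho\,\Pi_i(X)\big\},
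\end{align*}
and $f=h+\phi$. Here $C_1$ is chosen so that the last entry in $\phi$ is negative at every $X_i$.

By the bound on the coefficients, $\rho H+\ell_i$ is g-convex and $\ell_i-\rho\sum_e\log X_{ee}$ is convex. The same is true with either of the other two entries in place of $\ell_i$. Hence $\phi$ is g-convex and $f+\rho\log\det$ is convex.

Since $\tr X-\log\det X$ is strictly convex, only the $i$th entry attains the maximum in $h$ at $X_i$. So $\nabla h(X_i)=y_i$. Moreover, $\ell_i$ touches $\phi$ from below at $X_i$, with gradient $g_i$. This proves \eqref{eq:run}. Since $\min\phi=\phi(I)=0$,
\[
\Delta_K=\nu_K\ge\frac{cR^2}{\rho K}.
\]

On $\{\phi\le2\nu_0\}$ we have $d_R(X,I)^2\le\tr(X+X^{-1}-2I)\le Cr^2\le R^2/16$, provided $c_0$ is small. On the geodesic ball of radius $2$ about $I$, the norms $\|X-I\|$ and $\|X^{-1}-I\|$ are bounded, and so are the same norms for the diagonal part of $X$. So all subgradients of $f$ and $h$ there have dual norm at most an absolute constant.

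After smoothing as in Appendix~\ref{app:smooth}, the hypotheses of Theorem~\ref{thm:pd} therefore hold with radius $R$ and an absolute constant $G_0\ge1$ in place of $G$. For general $G$, apply the construction with $G_0\rho/G$ in place of $\rho$, and multiply $f$ and $h$ by $G/G_0$. \qed

\end{document}
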